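# Exact penalty models for two-sided linear matrix equations

Claude

*Autonomous unpublished manuscript*

Dear editor,

Distributed solvers for $AXB=C$ separate the two coefficients through an intermediate matrix $Y=AX$. In the method of Zeng et al. [2] this relation is a constraint, and it needs its own dual variable; see [3, 4] for related saddle-point methods.

Cheng et al. [1] removed that dual variable. They minimize $\|AX-Y\|^2+\|YB-C\|^2$ and keep only consensus constraints. Although a finite quadratic penalty usually biases the minimizer, theirs returns the least squares solution exactly. This raises a question that does not seem to have been studied: which matrix equations admit such a model? Kruskal's theorem [5] can test a given splitting, but it does not decide whether an exact model exists. Weighted and regularized versions of $AXB=C$ have been treated by iterative and sampling methods [6, 7], which do not address this question either.

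In this study, we answer the question for all systems built from terms $A_kXB_l$ in one unknown. The models considered are independent of the sizes and values of the data, and each of their terms contains at most one coefficient matrix, untransposed. Firstly, we construct an exact model for $AXB=C$ with one block of equations missing. Secondly, we prove that, up to linear recombination, no other system in this class has one, however many auxiliary matrices are allowed. Thirdly, we settle block weights, Tikhonov regularization, and coupled equations with independent coefficients.

*Notation.* Matrices have entries in $\mathbb F=\mathbb R$ or $\mathbb C$. We write $A^*$ for the conjugate transpose, $\langle A,B\rangle=\operatorname{tr}A^*B$, and $\|\cdot\|$ for the Frobenius norm. The Kronecker rank of $\Omega\in\mathbb C^{KL\times KL}$ is the least $\kappa$ such that $\Omega=\sum_{\alpha=1}^{\kappa}P_\alpha\otimes Q_\alpha$ with $P_\alpha\in\mathbb C^{K\times K}$ and $Q_\alpha\in\mathbb C^{L\times L}$.

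*Problem formulation.* Fix a nonzero matrix $\Gamma=[\gamma_{e,kl}]\in\mathbb F^{E\times KL}$ and put $\Omega=\Gamma^*\Gamma$. Consider the system

$$\sum_{k=1}^K\sum_{l=1}^L\gamma_{e,kl}\,A_kXB_l=C_e,\qquad e=1,\dots,E, \tag{1}$$

with data $A_k\in\mathbb F^{m\times p}$, $B_l\in\mathbb F^{q\times r}$, $C_e\in\mathbb F^{m\times r}$ and unknown $X\in\mathbb F^{p\times q}$. A least squares solution minimizes the sum of the squared norms of the $E$ residuals.

**Definition 1.** Regard $m,p,q,r$ as distinct symbols. A *penalty model* has finitely many matrix variables, including $X$, each of format $p\times q$, $m\times q$, $p\times r$ or $m\times r$. Its objective is a finite sum $\sum_i\|R_i\|^2$. Each residual $R_i$ is a linear combination, with fixed scalars in $\mathbb F$, of terms of a common format and of the forms

$$V,\qquad A_kV,\qquad VB_l,\qquad C_e,$$

where $V$ is a variable. The model is *exact* if, for all sizes and all data, the $X$-component of every minimizer is a least squares solution of (1).

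**Remark 1.** Every penalty model can be distributed with consensus constraints alone, as in [1]. If the data are partitioned among $n$ agents, each residual is a sum $R=\sum_jR^{(j)}$ of local parts, and

$$\|R\|^2=n\min_{U_1,\dots,U_{n-1}}\sum_{j=1}^n\|R^{(j)}-U_j+U_{j-1}\|^2,\qquad U_0=U_n=0.$$

It remains to give each agent copies of the variables. Conversely, homogeneous linear constraints with fixed scalar coefficients, such as consensus, can be eliminated, so allowing them would not change our results.

Definition 1 excludes nonlinear preprocessing of the data and products with $A_k^*$ or $B_l^*$. With such products one could write out the normal equation step by step, which reintroduces the multipliers as variables.

We begin with the equation $AXB=C$ in $2\times2$ block form, with one block deleted:

$$A_0XB_1=C_{01},\qquad A_1XB_0=C_{10},\qquad A_1XB_1=C_{11}. \tag{2}$$

Introduce $Y$ for $A_0X$ and $Z_b$ for $XB_b$. For $\mu,\rho>0$, consider

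$$\begin{aligned}\Phi={}&\|A_1Z_0-C_{10}\|^2+\mu\sum_{a=0}^1\|A_aZ_1-C_{a1}\|^2\\&+\rho\sum_{b=0}^1\|A_0Z_b-YB_b\|^2+\|A_0X-Y\|^2.\end{aligned}\tag{3}$$

**Theorem 1.** Every minimizer of (3) gives a least squares solution of (2), for all data with $\ker A_0\subseteq\ker A_1$, if and only if

$$\frac1\mu+\frac1\rho=1.$$

**Remark 2.** In contrast with the model of [1], model (3) has intermediate matrices on both sides of $X$, and its weights must be tuned, for example to $\mu=\rho=2$. The construction in the proof of Theorem 2 removes the kernel condition.

Say that $\Gamma$ has a *checkerboard* if there are $u_0,u_1\in\mathbb C^K$ and $v_0,v_1\in\mathbb C^L$ such that $\Gamma(u_a\otimes v_b)=0$ exactly when $a\ne b$. Our main result follows.

**Theorem 2.** The following statements are equivalent.

(a) System (1) has an exact penalty model.

(b) $\Omega$ has Kronecker rank at most two, and $\Gamma$ has no checkerboard.

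(c) $\Omega=P\otimes Q-P'\otimes Q'$ for complex Hermitian matrices $0\preceq P'\preceq P$ and $0\preceq Q'\preceq Q$.

**Remark 3.** In (c), $P\otimes Q$ describes one equation of the form $AXB=C$, and $P'\otimes Q'$ describes a deleted block. The equation of [1] is the case $K=L=E=1$.

For a single splitting $y=F_1x$, $F_2y=c$, eliminating $y$ gives generalized least squares with covariance $I+F_2F_2^*$. Kruskal's criterion [5] then requires the range of $F_2F_1$ to be invariant under $F_2F_2^*$. Theorem 2 treats all models at once, including those whose variables do not represent intermediate products.

The proof of (a)⇒(b) compares singular sets of matrix pencils in all dimensions. This idea comes from the theory of free loci of Klep and Volčič [8] and Helton, Klep and Volčič [9]. Their pencils are linear in one matrix tuple. Ours are bilinear in two tuples acting on opposite sides, and we prove what is needed directly.

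Next, we weight the blocks of the row-column-column structure of [1].

**Corollary 1.** Let $\omega=[\omega_{kl}]$ be a fixed nonzero matrix with nonnegative entries. The problem

$$\min_X\ \sum_{k,l}\omega_{kl}\|A_kXB_l-C_{kl}\|^2$$

has an exact penalty model if and only if $\operatorname{rank}\omega\le2$ and there are no indices with $\omega_{kl}\,\omega_{k'l'}>0$ and $\omega_{kl'}=\omega_{k'l}=0$.

Thus two agents may use any positive block weights. With three agents, doubling the weight of the three diagonal blocks already rules out every exact model.

Definition 1 extends to the following problems by giving each unknown and each right-hand side its own pair of size symbols. A format is then any row symbol paired with any column symbol.

**Theorem 3.** (i) For every fixed $\lambda>0$, the problem $\min_X\|AXB-C\|^2+\lambda\|X\|^2$ has no exact penalty model.

(ii) Consider a coupled system $\sum_{t:\,e(t)=e}A_tX_{j(t)}B_t=C_e$ in which every term $t$ has its own independent coefficients $A_t,B_t$. It has an exact penalty model if and only if no two terms share an unknown or an equation.

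*Conclusion.* Within Definition 1 and systems (1), the removal of the multiplier in [1] extends precisely to recombinations of $AXB=C$ with at most one missing block. It fails for $A_1XB_1+A_2XB_2=C$ and for Tikhonov regularization. We have not classified systems with identity coefficients, such as the Stein equation, or systems in several unknowns with shared coefficients.

**Supporting information** Appendixes A–D below contain the proofs.

## Appendix A. Proof of Theorem 1

Suppose $1/\mu+1/\rho=1$ and take a minimizer of (3). Put

$$G_a=A_a^*A_a,\qquad D_b=Z_b-XB_b,\qquad R_{ab}=A_aXB_b-C_{ab},\qquad D=D_0B_0^*+D_1B_1^*.$$

Stationarity in $X$ gives $A_0^*Y=G_0X$. Stationarity in $Y$ gives

$$\rho\sum_b(YB_b-A_0Z_b)B_b^*+Y-A_0X=0.$$

Multiplying by $A_0^*$ yields $G_0D=0$, and then $G_1D=0$ by the kernel condition. Stationarity in $Z_0$ and $Z_1$ gives

$$A_1^*R_{10}+(G_1+\rho G_0)D_0=0,$$

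$$A_0^*R_{01}+A_1^*R_{11}+\bigl(G_1+(1+\rho/\mu)G_0\bigr)D_1=0.$$

Since $1+\rho/\mu=\rho$, multiplying on the right by $B_0^*$ and $B_1^*$, respectively, and adding gives

$$\sum_{(a,b)\ne(0,0)}A_a^*R_{ab}B_b^*=-(G_1+\rho G_0)D=0.$$

This is the normal equation of (2).

Conversely, take scalars $A_a=B_b=C_{10}=1$ and $C_{01}=C_{11}=0$. The least squares solution is $1/3$. The minimizer of (3) has

$$X=Y=\frac{1/\rho+1/(2\mu)}{1+2/\rho+1/(2\mu)},$$

which equals $1/3$ only if $1/\mu+1/\rho=1$. ∎

## Appendix B. Two lemmas

Both lemmas apply to (1) and to the problems of Theorem 3.

**Lemma 1.** A real problem has an exact model over $\mathbb R$ if and only if it has one over $\mathbb C$.

*Proof.* Given a complex model, split its variables and residuals into real and imaginary parts. For real data this is a real model, and the real part of a complex least squares solution is a real least squares solution.

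Conversely, the map

$$Z\mapsto\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}$$

is injective, real-linear and multiplicative, and it takes adjoints to transposes. The normal equations of a real model, and those of the problem, therefore hold for complex matrices exactly when they hold for their images. Hence an exact real model is also exact on complex data. ∎

From now on we work over $\mathbb C$. Fix an exact model and the coefficient matrices. Write the residuals of the problem as $Fx-c$ and those of the model as $Mz-Nc$. Here $z$ collects all variables, and $x=Jz$ selects the unknowns.

A *weighting* $(S,T)$ assigns a complex $u\times u$ matrix $S_{[u]}$ to each row symbol $u$, and a complex $v\times v$ matrix $T_{[v]}$ to each column symbol $v$. Let $W$ act on every residual of format $u\times v$ by $R\mapsto S_{[u]}RT_{[v]}$. Define

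$$G(S,T)=F^*WF,\qquad H(S,T)=M^*WM\big|_{\mathcal V},\qquad \mathcal V=\operatorname{ran}M^*.$$

If all matrices of the weighting are positive definite, then so is $H$. Such weightings form an open subset of the Hermitian ones. Hence a polynomial in the entries that vanishes on all positive definite weightings vanishes identically.

**Lemma 2.** Suppose that a weighting and a vector $x$ satisfy $x^*G=0$, and that $\langle Fx,Wc\rangle\ne0$ for some right-hand side $c$. Then $H$ is singular; that is, some $z$ satisfies

$$Mz\ne0,\qquad M^*WMz=0. \tag{4}$$

*Proof.* First let the weighting be positive definite. Replace each variable or right-hand side $V$ of format $u\times v$ by $S_{[u]}^{1/2}VT_{[v]}^{1/2}$. Replace the coefficients by $S_{[m]}^{1/2}A_kS_{[p]}^{-1/2}$ and $T_{[q]}^{-1/2}B_lT_{[r]}^{1/2}$, each with its own size symbols. Every residual $R$ becomes $S_{[u]}^{1/2}RT_{[v]}^{1/2}$.

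Exactness for the new data says that a minimizer of the $W$-weighted model solves the $W$-weighted problem. Therefore

$$GJH^{-1}M^*WNc=F^*Wc.$$

After multiplication by $\det H$, this is a polynomial identity in the weighting. It thus holds for every complex weighting with $H$ invertible. At the given weighting, multiplying it by $x^*$ would give a contradiction. ∎

If $W$ is invertible and $c$ is unrestricted, the second hypothesis of Lemma 2 reduces to $Fx\ne0$.

## Appendix C. Proofs of Theorem 2 and Corollary 1

### C.1 An exact model excludes checkerboards

Suppose $\Gamma$ has a checkerboard, scaled so that $\|\Gamma(u_a\otimes v_a)\|=1$ for $a=0,1$. Take

$$p=q=1,\qquad m=r=2,\qquad A_k=(u_{0k},u_{1k})^{\mathrm T},\qquad B_l=(v_{0l},v_{1l}),$$

and the weighting

$$S_{[m]}=T_{[r]}=\operatorname{diag}(1,\mathrm i),\qquad S_{[p]}=T_{[q]}=e^{\mathrm i\pi/4}. \tag{5}$$

Then $W$ multiplies the two diagonal entries of an $m\times r$ residual by $1$ and $-1$. It multiplies every other residual entry by a number with positive imaginary part.

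We have $F\ne0$ and $G=1-1=0$, so Lemma 2 gives $z$ as in (4). Taking the imaginary part of $\langle Mz,WMz\rangle=0$, as in passivity arguments, shows that $Mz$ is supported on the diagonals of the $m\times r$ residuals.

Form $z'$ from $z$ by zeroing the second row of every variable with $m$ rows and the second column of every variable with $r$ columns. In each $m\times r$ term $V$, $A_kV$ or $VB_l$, this keeps the first diagonal entry and annihilates the second. Hence $\langle Mz',WMz\rangle=0$ forces all first diagonal entries of $Mz$ to vanish. Then $\langle Mz,WMz\rangle=0$ forces the second ones to vanish. So $Mz=0$, a contradiction.

### C.2 An exact model forces Kronecker rank at most two

Suppose the Kronecker rank is $\kappa\ge3$, so that $K,L\ge2$. For arbitrary $p,q$, take $A_k=e_k\otimes I_p$ and $B_l=e_l^{\mathrm T}\otimes I_q$, where $e_k$ and $e_l$ are standard basis vectors. Cut all variables and residuals into $p\times q$ blocks. Then $F$ is injective, and $M=M_0\otimes\mathrm{id}$ with $M_0$ independent of $p,q$. Thus $\mathcal V=\mathcal V_0\otimes\mathbb C^{p\times q}$, where $\mathcal V_0=\operatorname{ran}M_0^*$.

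Put $\mathcal S=\mathbb C\oplus\mathbb C^{K\times K}$ and $\mathcal T=\mathbb C\oplus\mathbb C^{L\times L}$. A weighting is a pair $S\in\mathcal S\otimes\mathbb C^{p\times p}$, $T\in\mathcal T\otimes\mathbb C^{q\times q}$. We write $\mathbb 1$ for the identity of any of these algebras.

For $p=q=1$, denote $G$ and $H$ by $g(\sigma,\tau)$ and $h(\sigma,\tau)$. Both are bilinear, and

$$g(\sigma,\tau)=\sum_{k,l,k',l'}\Omega_{kl,k'l'}(\sigma_{[m]})_{kk'}(\tau_{[r]})_{l'l}$$

has rank $\kappa$. Choose bases $(\sigma_\alpha)$ of $\mathcal S$ and $(\tau_\beta)$ of $\mathcal T$ such that $g(\sigma_\alpha,\tau_\beta)$ is $1$ for $\alpha=\beta\le\kappa$ and $0$ otherwise. For $S=\sum\sigma_\alpha\otimes S_\alpha$ and $T=\sum\tau_\beta\otimes T_\beta$, we have

$$G(S,T)X=\sum_{\alpha\le\kappa}S_\alpha XT_\alpha,\qquad H(S,T)(v\otimes Z)=\sum_{\alpha,\beta}h(\sigma_\alpha,\tau_\beta)v\otimes S_\alpha ZT_\beta. \tag{6}$$

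We will find one vector annihilated by $h$ on the whole zero set of $g$, and then show that no penalty model has such a vector.

**Step 1: $\det G$ is irreducible for all $p,q$.** This homogeneous polynomial is invariant under simultaneous conjugation of the $T_\alpha$. Since $GL_q(\mathbb C)$ is connected, each irreducible factor $\delta$ is invariant up to a scalar.

On diagonal matrices $T_\alpha=\operatorname{diag}(t_{\alpha1},\dots,t_{\alpha q})$, the determinant restricts to $\prod_j\delta_j$, where

$$\delta_j=\det\sum_{\alpha\le\kappa}t_{\alpha j}S_\alpha.$$

Each $\delta_j$ is irreducible. Indeed, after inverting $t_{1j}$, a change of the variable $S_1$ turns it into the generic determinant, and $t_{1j}$ does not divide $\delta_j$.

The restriction of $\delta$ is nonzero and homogeneous of positive degree, so some $\delta_j$ divides it. By invariance under permutation matrices, every $\delta_j$ does. These are pairwise nonproportional, so $\delta$ has the full degree of $\det G$, as claimed.

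Let $\Sigma_{p,q}=\{\det G=0\}$. Since $\det G$ involves both $S$ and $T$, no nonzero polynomial in $S$ alone or in $T$ alone vanishes on this irreducible hypersurface. In particular, invertible weightings are dense in it. By Lemma 2, $H$ is singular on all of $\Sigma_{p,q}$.

**Step 2: a point of least nullity.** Let $\nu\ge1$ be the minimum of $\dim\ker H$ over all $p,q$ and all points of $\Sigma_{p,q}$. If it is attained on $\Sigma_{p,q}$, it is attained on a nonempty Zariski open subset.

In that subset, choose $(S,T)$ with $\det H(\mathbb 1,T)\ne0$, where $\mathbb 1\in\mathcal S$. This is possible because that determinant is a nonzero polynomial in $T$ alone. Then $(S\oplus\mathbb 1,T)\in\Sigma_{p+1,q}$ also has nullity $\nu$. We can increase $q$ in the same way, so $\nu$ is attained on some $\Sigma_{d,d}$.

On $\Sigma_{d,d}$, consider the condition that $\ker G$ is spanned by one invertible matrix. It is Zariski open, since it says that the range of the adjugate of $G$ contains an invertible matrix. It also holds somewhere. Indeed, since $\kappa\ge3$, we may take

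$$GX=U_1XU_1^*+U_2XU_2^*-2X,$$

where $U_1$ is a diagonal unitary with distinct entries and $U_2$ is the cyclic shift. By strict convexity of the norm, $GX=0$ exactly when $X$ commutes with both, that is, when $X$ is scalar.

By irreducibility, some point of $\Sigma_{d,d}$ has nullity $\nu$, has $S_1$ and $T_1$ invertible, and has an invertible $X\in\ker G$. Replace every $S_\alpha$ by $S_\alpha X$. By (6) this preserves the nullity. Call the resulting point $(S^\circ,T^\circ)$.

For $p=q=d$, write $S\perp T$ if $\sum_{\alpha\le\kappa}S_\alpha T_\alpha=0$. Then $S^\circ\perp T^\circ$.

**Step 3: common kernels.** Define

$$\mathcal N(T)=\bigcap_{S:\,S\perp T}\ker H(S,T),\qquad \mathcal N'(S)=\bigcap_{T:\,S\perp T}\ker H(S,T).$$

We claim that $\dim\mathcal N(T)\ge\nu$ whenever $T_1$ is invertible.

First let $T$ be positive definite, and let $S^1,\dots,S^s$ be a basis of $\{S:S\perp T\}$. Form the weighting

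$$\widehat S=\begin{bmatrix}0&(S^1)^*&\cdots&(S^s)^*\\ S^1&\mathbb 1&&\\ \vdots&&\ddots&\\ S^s&&&\mathbb 1\end{bmatrix}\in\mathcal S\otimes\mathbb C^{(s+1)d\times(s+1)d}.$$

Since $G(\widehat S,T)$ annihilates the block column $[I;0;\dots;0]$, the nullity of $H(\widehat S,T)$ is at least $\nu$.

Put $H_j=H(S^j,T)$ and $H_0=H(\mathbb 1,T)\succ0$. As $T$ is Hermitian, $H((S^j)^*,T)=H_j^*$. The null vectors $(z_0,\dots,z_s)$ of $H(\widehat S,T)$ are therefore described by

$$z_j=-H_0^{-1}H_jz_0\quad(1\le j\le s),\qquad \sum_{j=1}^sH_j^*H_0^{-1}H_jz_0=0.$$

The last equation holds exactly when $H_jz_0=0$ for $1\le j\le s$. This proves the claim for positive definite $T$.

When $T_1$ is invertible, $S\perp T$ means $S_1=-\sum_{\alpha=2}^\kappa S_\alpha T_\alpha T_1^{-1}$. Hence $\mathcal N(T)$ is the kernel of a matrix $\Psi(T)$ whose entries are polynomials in $T$ and $1/\det T_1$. The claim is the vanishing of certain minors of $\Psi(T)$, so it extends from positive definite $T$ to all such $T$.

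Exchanging left and right gives $\dim\mathcal N'(S)\ge\nu$ whenever $S_1$ is invertible.

**Step 4: a constant null vector.** Near $(S^\circ,T^\circ)$, the nullity of $H$ is at most $\nu$. By Step 3, all nearby pairs $S\perp T$ satisfy

$$\mathcal N(T)=\ker H(S,T)=\mathcal N'(S). \tag{7}$$

Write $\mathbf s=[S_1,\dots,S_\kappa]$ and $\mathbf t=[T_1;\dots;T_\kappa]$, so that $S\perp T$ means $\mathbf s\mathbf t=0$. The matrix $\mathbf t^\circ$ has rank $d$, and $\ker\mathbf s^\circ$ has dimension $(\kappa-1)d\ge2d$. Hence there is $T'$, arbitrarily close to $T^\circ$, with $S^\circ\perp T'$ and $\operatorname{rank}[\mathbf t^\circ,\mathbf t']=2d$.

For any $T$ near $T'$, project the rows of $\mathbf s^\circ$ orthogonally onto the left null space of $[\mathbf t^\circ,\mathbf t]$, and keep the other coordinates of $S^\circ$. This gives $S$ near $S^\circ$ with $S\perp T^\circ$ and $S\perp T$. By (7),

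$$\mathcal N(T)=\mathcal N'(S)=\mathcal N(T^\circ).$$

A fixed nonzero $z\in\mathcal N(T^\circ)$ thus satisfies $\Psi(T)z=0$ on an open set, and hence whenever $T_1$ is invertible.

View $z$ as a $d\times d$ matrix over $\mathcal V_0$, and let $v$ be a nonzero entry. Take $S=\sigma\otimes I$ and $T=\tau\otimes I$. We get $h(\sigma,\tau)v=0$ whenever $g(\sigma,\tau)=0$ and the first coordinate of $\tau$ is nonzero. By Step 1, $g$ is irreducible, so it divides every coordinate of $h(\sigma,\tau)v$. Both are bilinear, and therefore

$$h(\sigma,\tau)v=g(\sigma,\tau)\,\zeta\quad\text{for all }\sigma,\tau, \tag{8}$$

with a constant vector $\zeta$.

**Step 5: the contradiction.** Take $\sigma=(0,aa^*)$ and $\tau=(0,bb^*)$. Then

$$g(\sigma,\tau)=\sum_e\Bigl|\sum_{k,l}\gamma_{e,kl}\,\bar a_kb_l\Bigr|^2,$$

which is nonzero for a dense open set of $(a,b)\in\mathbb C^K\times\mathbb C^L$. Only $m\times r$ residuals contribute to $h(\sigma,\tau)v=M_0^*WM_0v$. By Definition 1, its component on a variable has the following form:

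- For format $p\times q$, it is zero, because such a variable occurs in no $m\times r$ residual.
- For format $m\times q$ or $m\times r$, its columns are multiples of $a$.
- For format $p\times r$, it is a multiple of $b^*$.

By (8), the components of the fixed vector $\zeta$ have this form for all these $(a,b)$. Since $K,L\ge2$, we get $\zeta=0$. Then $h(\mathbb 1,\mathbb 1)v=0$, which contradicts positive definiteness on $\mathcal V_0$.

Together with C.1, this proves (a)⇒(b).

### C.3 Proof of (b)⇒(c)

We use a theorem of Cariello, as stated in [10, Theorem 1]: a positive semidefinite matrix that is a sum of two Kronecker products is a sum of two Kronecker products of positive semidefinite matrices.

Two positive semidefinite matrices can be simultaneously diagonalized by congruence. Conditions (b) and (c) are invariant under changes of basis in $\mathbb C^K$ and $\mathbb C^L$. So we may assume that $\Omega$ is diagonal, with entries $\omega_{kl}\ge0$ forming a $K\times L$ matrix $\omega$ of rank at most two. If the rank is one, (c) holds with $P'=0$ and $Q'=0$.

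If the rank is two, the rows of $\omega$ generate a pointed planar cone, so they are nonnegative combinations of two of the rows. The same holds for the columns. Thus $\omega=U\omega'V^{\mathrm T}$, where $U,V$ are nonnegative and

$$\omega'=\begin{bmatrix}a&b\\c&d\end{bmatrix}$$

is a nonsingular submatrix of $\omega$.

Two zeros in $\omega'$ would give a checkerboard of coordinate vectors, so there is at most one. After permuting rows and columns, we have $b,c,d>0$ and $ad<bc$. Then $\omega'=\xi\eta^{\mathrm T}-\xi'\eta'^{\mathrm T}$, where

$$\xi=(b/d,\,1)^{\mathrm T},\quad \eta=(c,\,d)^{\mathrm T},\quad \xi'=(b/d,\,0)^{\mathrm T},\quad \eta'=(c-ad/b,\,0)^{\mathrm T}.$$

Entrywise, $0\le\xi'\le\xi$ and $0\le\eta'\le\eta$. Hence (c) holds with the diagonal matrices $P,Q,P',Q'$ whose diagonals are $U\xi,V\eta,U\xi',V\eta'$.

### C.4 Proof of (c)⇒(a)

Put

$$P_0=\tfrac12(P+P'),\qquad P_1=\tfrac12(P-P'),\qquad Q_0=2Q',\qquad Q_1=Q-Q'.$$

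These matrices are positive semidefinite, $P_1\preceq P_0$, and

$$\Omega=P_0\otimes Q_1+P_1\otimes Q_0+P_1\otimes Q_1.$$

Let $\widehat A_a$ be the block column whose $k'$th block is $\sum_k(P_a^{1/2})_{k'k}A_k$. Let $\widehat B_b$ be the block row whose $l'$th block is $\sum_l(Q_b^{1/2})_{l'l}B_l$.

Written blockwise, system (2) with these coefficients has the form (1). Its scalar matrix $\widehat\Gamma$ is the stack of the three matrices $P_a^{1/2}\otimes Q_b^{1/2}$ with $(a,b)\ne(0,0)$. Hence $\widehat\Gamma^*\widehat\Gamma=\Omega$, so $\ker\widehat\Gamma=\ker\Gamma$ and $\Gamma=\Theta\widehat\Gamma$ for some matrix $\Theta$.

Take the right-hand sides $\widehat C=\Theta^*C$, where scalar matrices act on lists of blocks. Then $\widehat\Gamma^*\widehat C=\Gamma^*C$, and the two least squares objectives differ by a constant.

Since $P_1\preceq P_0$, we have $\ker\widehat A_0\subseteq\ker\widehat A_1$ for all data. Model (3) with the hatted data and $\mu=\rho=2$, written blockwise, is a penalty model. It is exact by Theorem 1, and Lemma 1 covers the real case. This completes the proof of Theorem 2. ∎

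### C.5 Proof of Corollary 1

After rescaling the right-hand sides, this is (1) with $\Gamma=\operatorname{diag}(\sqrt{\omega_{kl}})$. The Kronecker rank of $\Omega$ is $\operatorname{rank}\omega$, and the forbidden indices give a checkerboard. So the conditions are necessary. They are sufficient because, for diagonal $\Omega$, the argument in C.3 uses only the rank bound and the absence of checkerboards of coordinate vectors. ∎

## Appendix D. Proof of Theorem 3

(i) Suppose there is an exact model. Here $FX=(AXB,\sqrt\lambda X)$ and $c=(C,0)$. Take all sizes equal to one, $A=\sqrt\lambda$, $B=C=1$, and

$$S_{[p]}=T_{[q]}=1,\qquad S_{[m]}=T_{[r]}=\mathrm i.$$

Then $G=0$ and $\langle F1,Wc\rangle=-\sqrt\lambda$, so Lemma 2 gives $z$ as in (4).

The operator $W$ is $1$ on format $p\times q$, $-1$ on format $m\times r$, and $\mathrm i$ on the other two formats. The imaginary part of $\langle Mz,WMz\rangle=0$ shows that $Mz$ vanishes in those other two formats.

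Let $z'$ retain only the $p\times q$ variables of $z$. Then $Mz'$ agrees with $Mz$ in format $p\times q$ and vanishes in format $m\times r$. So $\langle Mz',WMz\rangle=0$ shows that $Mz$ vanishes in format $p\times q$. Finally, $\langle Mz,WMz\rangle=0$ gives $Mz=0$, a contradiction.

(ii) If no two terms share an unknown or an equation, the system consists of separate equations $AXB=C$. The sum of their exact models is exact. For the converse, suppose there is an exact model.

If two terms share an unknown, set all other coefficients to zero and identify the size symbols with $m,p,q,r$. We obtain an exact model for a system (1) with $K=L=2$ whose terms are $A_1XB_1$ and $A_2XB_2$. The coordinate vectors form a checkerboard, contradicting Theorem 2.

If two terms share an equation but not an unknown, set all other coefficients and right-hand sides to zero, and identify the unused row and column symbols with $m$ and $r$. We obtain an exact model for

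$$A_1X_1B_1+A_2X_2B_2=C,$$

where $X_j$ has format $p_j\times q_j$. Take $p_j=q_j=1$, $m=r=2$, and

$$A_1=(1,1)^{\mathrm T},\qquad A_2=(1,-1)^{\mathrm T},\qquad B_j=A_j^{\mathrm T}.$$

Use the weighting (5), with $e^{\mathrm i\pi/4}$ at every $p_j$ and $q_j$. For $x=(1,1)$ we have $Fx=2I$. Every matrix in the range of $F$ has equal diagonal entries, so $x^*G=0$. Lemma 2 gives $z$ as in (4). As in C.1, the only nonzero components of $Mz$ are diagonal $m\times r$ matrices $R_i$.

Because the size symbols are distinct, each variable $V$ enters the $m\times r$ residuals through at most one kind of term: $V$, $A_1V$, $A_2V$, $VB_1$ or $VB_2$. Let $\alpha_i$ be the coefficient of that term in the $i$th such residual. The corresponding component of $M^*WMz$ is $D$, $A_j^*D$ or $DB_j^*$, where

$$D=\operatorname{diag}(1,-1)\sum_i\bar\alpha_iR_i.$$

This component vanishes by (4). Since $D$ is diagonal and $A_j,B_j$ have no zero entries, $\sum_i\bar\alpha_iR_i=0$. This holds for every variable, so $M^*Mz=0$, contradicting $Mz\ne0$. ∎
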